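# The Cost of Accuracy in Pseudo-Marginal ABC for Observation Driven Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Bayesian computation (ABC) likelihood of an observation driven time series is a product of $n$ hit probabilities. Jasra, Kantas and Ehrlich sample the posterior with a pseudo-marginal kernel that simulates until every observation has been hit $N$ times. We ask what can be gained from any other sequential likelihood estimator that is unbiased for every black-box simulator. Our chains are lazy and warm started, and the marginal chain is assumed to have a spectral gap.

Suppose that the hit probabilities lie between a positive constant and $1/2$, and are known only up to a bounded common factor. For small $\delta$ and $n\ge\log\log(1/\delta)$, the minimax number of simulations for total variation error $\delta$ has exact order $n^2\log^2(1/\delta)$, and their kernel attains it. Under a condition on the proposal and a regular variation condition on the likelihood, the squared logarithm is also necessary in a single known model, for estimators that see only hits and misses. Under these conditions we find the exact polynomial rate of their kernel for fixed $N$. Unequal hit probabilities do allow an improvement. In a volatility model with bounded scale and stable noise of index $3/2$, their kernel costs order $n^{8/3}$ at fixed accuracy, while the optimum is $n^2$.

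## 1 Introduction

In an observation driven model, $Y_k$ is drawn from a law $H^\theta(X_{k-1},\cdot)$ and the state is updated by $X_k=\Phi^\theta(X_{k-1},Y_k)$. The data $y_{1:n}$ and the parameter $\gamma=(\theta,x_0)$ therefore determine all the states. When $H^\theta$ can only be simulated, Jasra, Kantas and Ehrlich [6] work with the ABC likelihood, which is proportional to
$$L(\gamma)=\prod_{k=1}^n\alpha_k(\gamma),\qquad \alpha_k(\gamma)=H^\theta\big(x_{k-1},B_\epsilon(y_k)\big).$$
A simulation that falls in the ball $B_\epsilon(y_k)$ is called a *hit*.

Two pseudo-marginal kernels are compared in [6]. The *fixed-trial kernel* (Algorithm 3 there) makes $N$ simulations per observation. The *random-trial kernel* (Algorithm 4), adapted from Lee [8], waits for $N$ hits per observation. Taking $N$ of order $n$ controls the relative variance, so an iteration costs $\mathcal O(n^2)$ if the $\alpha_k$ are bounded below. The authors suspect that random trials mix faster. They note that geometric ergodicity is inherited from the marginal chain when $L$ is bounded below, and leave its further study open.

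Unbounded weights are a known obstacle to geometric ergodicity [2, 3], and Lee and Łatuszyński [9] show that fixed-trial ABC kernels with local proposals typically lack it. Polynomial upper bounds follow from moments of the weights [1, 3]. The work closest to ours is that of Andrieu, Lee, Power and Wang [1]. For log-normal weights, they show that a budget of order $\log^2(1/\delta)$ suffices for error $\delta$. Tuning results [4, 5, 14, 15] optimize within particular families of estimators, and Sherlock [14] bounds the asymptotic variance from below for a given law of the weights. These results leave open whether a better designed estimator, perhaps using caps, Russian roulette or a Bernoulli factory, could remove the second logarithm.

Our main result is that none can. In the minimax setting of Proposition 3.2, every pseudo-marginal kernel needs order $n^2\log^2(1/\delta)$ simulations, so the kernel of [6] is optimal in $n$ and $\delta$ jointly. The reason is that a run of the estimator which is typical for one simulator is an overestimate for a slightly different one, and the chain sticks at overestimates. Making them sufficiently rare costs an extra factor $\log(1/\delta)$ throughout the run. We know of no earlier lower bound of this kind that covers all sequential unbiased estimators. The bound concerns the pseudo-marginal construction: a kernel that also simulates at its current state can avoid it (Remark 3.1).

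Section 2 gives the setting and the exact rates of the two kernels. Section 3 bounds the total cost from above and below. Section 4 treats two examples and Section 5 concludes. Proofs are in the appendices.

## 2 Convergence of pseudo-marginal ABC

### 2.1 Estimators and kernels

Let $\xi$ be a positive prior probability density on $\Gamma\subseteq\mathbb R^d$, and let $q(\gamma,\cdot)$ be a proposal density on $\Gamma$. We take all $\alpha_k>0$ and write $\pi\propto\xi L$.

A *call* $(\gamma,k)$ returns an independent pseudo-observation, which is a hit with probability $\alpha_k(\gamma)$. The simulator is a black box, meaning that no relation is assumed between its laws at different $(\gamma,k)$. Any such family of laws comes from an observation driven model, once $k$ and $x_0$ are appended to the state. This convention excludes the recycling that is possible for identically distributed data [10]. Whenever we change a hit probability, we keep the conditional laws inside and outside the ball fixed.

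An *estimator* is a randomized procedure which, given $\gamma$, makes an almost surely finite number $\tau$ of calls at $\gamma$ and returns $\hat L\ge0$. It may choose the indices $k$ and its stopping time adaptively. We require $\mathbb E_\gamma\hat L=L(\gamma)$ for every simulator. The fixed-trial estimator is the product of the $n$ hit frequencies. The random-trial estimator is $\prod_k(N-1)/(M_k-1)$, where $M_k$ is the number of calls needed for $N\ge2$ hits.

The pseudo-marginal chain stores $(\gamma,\hat L)$. It proposes $\gamma'\sim q(\gamma,\cdot)$, runs the estimator afresh at $\gamma'$, and accepts with probability
$$1\wedge\frac{\xi(\gamma')\hat L'q(\gamma',\gamma)}{\xi(\gamma)\hat Lq(\gamma,\gamma')}.$$
Let $K$ be the lazy version, which stays put with probability $1/2$, and let $\mu$ be its invariant law. We measure the error in the parameter alone, from a warm start:
$$d(t)=\sup_{\nu\le2\mu}\ \sup_{B\subseteq\Gamma}\big|\nu K^t(\gamma\in B)-\pi(B)\big|.$$
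Here $\nu$ ranges over probability measures, and $d$ is non-increasing.

At stationarity the proposed parameter has density $\pi q(\gamma)=\int\pi(\gamma')q(\gamma',\gamma)d\gamma'$. The cost per proposal, the mixing time and the *work* are
$$\mathsf C=\int\pi q(\gamma)\,\mathbb E_\gamma\tau\,d\gamma,\qquad t(\delta)=\inf\{t:d(t)\le\delta\},\qquad \mathsf W(\delta)=\mathsf C\,t(\delta).$$

### 2.2 Exact rates for fixed $N$

Each result will specify which of the following assumptions it uses.

**(A1)** The marginal Metropolis–Hastings kernel, with target $\pi$ and proposal $q$, has right spectral gap at least $\lambda\in(0,1]$.

**(A2)** The ratio $\rho=\pi q/\pi$ is bounded by some $\bar\rho<\infty$.

**(A3)** The function $F(u)=\pi(L\le u)$ is regularly varying at zero with index $\beta>0$.

**(A4)** $\alpha_k(\gamma)\le1/2$ for all $k$ and $\gamma$.

**Proposition 2.1.** *Assume (A1–3) and fix $n$ and $N$. As $t\to\infty$,*
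$$d(t)\asymp F(1/t)\quad\text{for fixed trials},\qquad d(t)\asymp t^{-(N-1)}F(1/t)\quad\text{for random trials}.$$

Each additional hit gains exactly one power of $t$, whereas additional trials affect only the constant. This confirms the suspicion in [6] under these assumptions. The upper bounds use the method of [1].

## 3 The cost of accuracy

Throughout this section,
$$D=\log(1/\delta),\qquad S(\gamma)=\sum_{k=1}^n\alpha_k(\gamma)^{-1/2},\qquad A=\sum_{k=1}^n\pi q(1/\alpha_k),$$
where $\pi q(g)$ denotes the mean of $g$ under $\pi q$.

### 3.1 Choosing the numbers of hits

Equal numbers of hits are used in [6] and recommended in [15]. Hits on outlying observations are expensive, so we also consider Algorithm 1. It is a Neyman allocation driven by a pilot of one hit per observation. Unequal allocation for log-likelihood estimation is discussed in [12].

> **Algorithm 1. Allocated estimator, with integer parameter $p\ge1$**
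>
> 1. For each $k$, simulate until the first hit. Let $G_k$ be the number of calls.
> 2. Set $z_k=\sum_{j=1}^n\sqrt{G_j/G_k}$ and $N_k=p+1+\lceil pz_k\rceil$.
> 3. For each $k$, simulate afresh until there are $N_k$ hits. Let $M_k$ be the number of calls.
> 4. Return $\hat L=\prod_k(N_k-1)/(M_k-1)$.

**Proposition 3.1.** *Assume (A1). Let $\delta\le1/e$ and $p=\lceil\log(4/(\lambda\delta))\rceil$. The random-trial kernel with $N=(n+1)p+1$ satisfies*
$$\mathsf W(\delta)\le32\lambda^{-1}NAD.$$
*The kernel based on Algorithm 1 satisfies*
$$\mathsf W(\delta)\le32\lambda^{-1}(2p+3)\,\pi q(S^2)\,D.$$

For fixed $\lambda$, these bounds have order $nAD^2$ and $\pi q(S^2)D^2$.

### 3.2 A lower bound for every estimator

Multiplying all the hit probabilities by a constant $u$ changes neither the posterior nor the marginal chain. Let $\mathsf W_u(\delta)$ be the work for the resulting simulator.

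**Proposition 3.2.** *Assume (A1) and (A4). There are $c,\delta_0>0$, depending only on $\lambda$, such that for $\delta\le\delta_0$ and $n\ge\log D$, every estimator satisfies*
$$\sup_{e^{-6}\le u\le1}\mathsf W_u(\delta)\ \ge\ c\,n^2\log^2(1/\delta).$$
*If also $\alpha_k(\gamma)\ge\underline\alpha>0$ for all $k$ and $\gamma$, the random-trial kernel of Proposition 3.1 attains this bound up to a factor depending only on $\lambda$ and $\underline\alpha$.*

The estimator may be designed with knowledge of $\delta$ and of all the functions $\alpha_k$. Only $u$ is withheld from it. The number of iterations is allowed to depend on $u$.

The next result treats unequal hit probabilities. Let $S_*$ be a median of $S$ under $\pi$.

**Proposition 3.3.** *Assume (A1) and (A4). There are $c,\delta_0>0$, depending only on $\lambda$, such that the following hold for all $n\ge1$ and $\delta\le\delta_0$.*

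*(a) Every estimator satisfies $\mathsf W(\delta)\ge cS_*^2D$.*

*(b) The random-trial kernel satisfies $\mathsf W(\delta)\ge c\,nAD$ for every $N\ge2$.*

*(c) Put $b_k=\alpha_k^{-1/2}/S$, and let $\mathsf W^s$ be the work for hit probabilities $\alpha_ke^{-sb_k}$. Every estimator satisfies*
$$\sup_{0\le s\le6\log D}\mathsf W^s(\delta)\ge cS_*^2D^2 .$$

Suppose that $\pi q(S^2)$ is comparable to $S_*^2$. Part (a) then shows that Algorithm 1 has optimal order at fixed accuracy. If moreover $b_k\le1/\log D$ for all $k$ and $\gamma$, the perturbations in (c) multiply $S^2$ by at most $e^6$. In that case Algorithm 1 also matches (c).

### 3.3 A lower bound in a single model

Call an estimator *blind* if it sees only the hit indicators and its own randomization, and does not see $\gamma$. Both estimators of [6] are blind. So are Algorithm 1 and the capped estimator of [15] for binary weights with fixed thresholds. For this class, even complete knowledge of the model does not remove the second logarithm.

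**Proposition 3.4.** *Fix a model satisfying (A1–4), with any $n\ge1$. As $\delta\to0$,*
$$\inf_{\text{blind estimators}}\mathsf W(\delta)\asymp\log^2(1/\delta).$$
*The random-trial kernel of Proposition 3.1 attains this order. The fixed-trial kernel needs work at least $\delta^{-c}$ for some $c>0$, however $N$ is chosen.*

Thus the smallest error available from a budget of $B$ simulations is $\exp(-\Theta(\sqrt B))$.

**Remark 3.1.** Lee's original kernel [8] simulates at the current parameter as well as the proposed one, whereas [6] stores the current estimate. Applying Lee's device to Algorithm 1 with $p=1$ gives work $\mathcal O(\pi q(S^2)D)$ under (A1), for fixed $\lambda$; the short argument is in Appendix B. For hit probabilities bounded below this is $\mathcal O(n^2D)$. Proposition 3.2 therefore shows that storing the estimate loses a factor $\log(1/\delta)$ which no choice of estimator recovers.

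## 4 Examples

### 4.1 Scalar location model

Let $Y_k=\theta+\eta_k$, where the noise and the prior are both standard Laplace. Take $\epsilon\le1/2$, so that (A4) holds, and use a Gaussian random walk proposal.

Outside a bounded interval, $L(\theta)=c_\pm e^{-n|\theta|}$ and $\pi(\theta)=c'_\pm e^{-(n+1)|\theta|}$. Hence $F(u)$ is a constant multiple of $u^{1+1/n}$ for small $u$, which gives (A3). Since $\log\pi$ is Lipschitz, (A2) holds. Gaussian random walk Metropolis is geometrically ergodic for a positive continuous density on $\mathbb R$ with such exponential tails [11]. For a reversible chain this implies (A1) [13].

Proposition 2.1 now gives
$$d(t)\asymp t^{-1-1/n}\quad\text{for $N$ trials},\qquad d(t)\asymp t^{-N-1/n}\quad\text{for $N$ hits}.$$
Neither kernel converges geometrically, although the marginal chain does. By Proposition 3.4, no blind estimator improves on the order of work of a well-tuned random-trial kernel.

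### 4.2 Stable volatility model

Let $Y_k=X_{k-1}\eta_k$, with independent symmetric stable $\eta_k$ of index $\varphi\in(0,2)$. Suppose that the recursion confines the scale to a fixed compact subset of $(0,\infty)$. This is a bounded-scale version of the GARCH example in [6]. Fix $\epsilon$ small enough for (A4), and assume (A1) with $\lambda$ independent of $n$.

The stable density is comparable to $(1+|y|)^{-1-\varphi}$. For data from the model it follows that
$$1/\alpha_k(\gamma)\asymp(1+|\eta_k|)^{1+\varphi},$$
uniformly in $k$ and $\gamma$. The right side has tail index $\varphi/(1+\varphi)$, and its square root has tail index $2\varphi/(1+\varphi)$. The classical limit theorems for independent sums give the orders of $A$ and $S$. For fixed $\delta\le\delta_0$, Propositions 3.1 and 3.3(a, b) then give these exact orders of work, in probability over the data.

| Index | Random trials, best $N$ | Best estimator, attained by Algorithm 1 |
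|---|---|---|
| $1<\varphi<2$ | $n^{2+1/\varphi}$ | $n^2$ |
| $\varphi=1$ | $n^3$ | $n^2\log^2n$ |
| $0<\varphi<1$ | $n^{2+1/\varphi}$ | $n^{1+1/\varphi}$ |

Quadratic work is attainable exactly when the tails are lighter than Cauchy. At the index $3/2$ used in [6], allocation saves a factor $n^{2/3}$.

## 5 Conclusions

For hit probabilities bounded above and below as in Proposition 3.2, the kernel of [6] has the minimax order of work among pseudo-marginal kernels. It can be improved by reallocating hits when the probabilities are very unequal, or by giving up the stored estimate. Our arguments leave two questions open:

- the sharp dependence of the optimal work on $\lambda$;
- the corresponding bounds when successive estimates are correlated, or when the estimator learns from earlier iterations.

## Appendix A. Proofs for Section 2

Let $Q_\gamma$ be the law of the complete record of a run of the estimator. Put $V=\hat L/L(\gamma)$ and $Q^*_\gamma=VQ_\gamma$. Then $\mu$ is the law of $(\gamma,\hat L)$ under $\pi(d\gamma)Q^*_\gamma$, and we use $\mu$ for this joint law too. We write states as $z=(\gamma,v)$, with $v$ the value of $V$. Norms and variances refer to $\mu$ unless stated otherwise.

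Define
$$J(\gamma,\gamma')=\pi(\gamma)q(\gamma,\gamma')\wedge\pi(\gamma')q(\gamma',\gamma).$$
The marginal chain accepts from $\gamma$ with probability $a_0(\gamma)=\int J(\gamma,\gamma')d\gamma'/\pi(\gamma)$. Applying (A1) to indicators gives $\lambda\pi(B)(1-\pi(B))\le\int_Ba_0\,d\pi$. Since $\pi$ has no atoms,
$$\rho\ge a_0\ge\lambda\quad\text{a.e.},\qquad\text{and hence}\qquad\pi\le\lambda^{-1}\pi q.\tag{1}$$

Let $P(z,dz')$ be the sub-probability kernel of accepted moves before laziness, and let $a(z)$ be its mass. Thus $Kg=(1-a/2)g+Pg/2$. Dropping the minimum in the acceptance probability gives
$$P(z,dz')\le\frac{\rho(\gamma)}{v}R(\gamma,dz'),\qquad R(\gamma,dz')=\frac{q(\gamma',\gamma)\mu(dz')}{\pi q(\gamma)}.\tag{2}$$
Here $R$ is a probability kernel and $\int\pi q(\gamma)R(\gamma,\cdot)d\gamma=\mu$. In particular $a(z)\le\rho(\gamma)/v$. The ratio $\rho$ plays a similar role in [14].

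Fix $f:\Gamma\to\{-1,1\}$ with $\pi(f)=0$, and write $f_t=K^tf$. Starting from $\nu=(1+g)\mu$, where $g=(\operatorname{sign}f_t-\mu(\operatorname{sign}f_t))/2$, shows that
$$\|f_t\|_2^2\le\|f_t\|_1\le4d(t).\tag{3}$$
If (A2) holds and $v\ge2\bar\rho t$, the chain stays at $z$ for $t$ steps with probability at least $3/4$. Then $|f_t(z)|\ge1/2$, so
$$d(t)\ge\tfrac18\,\mu(V\ge2\bar\rho t).\tag{4}$$

The next lemma is a version of the weak Poincaré comparison in [1].

**Lemma A.1.** *Assume (A1), and put $u_t=\sup\{\operatorname{Var}(K^tg):0\le g\le1\}$. Then $d(2t)\le2u_t$, and for every $w\ge1$,*
$$u_{s+t}\le e^{-\lambda t/(2w)}u_s+\lambda^{-1}\mu(V>w).$$

*Proof.* For $\nu=(1+g)\mu\le2\mu$, reversibility gives
$$\nu K^{2t}(\gamma\in B)-\pi(B)=\langle K^tg,K^t(1_B-\pi(B))\rangle.$$
Since $|g|\le1$ and $\mu(g)=0$, Cauchy–Schwarz proves the first claim.

Now let $0\le g\le1$, and set
$$\bar{\mathcal E}(g)=\tfrac12\int J(\gamma,\gamma')\,Q^*_\gamma(dv)Q^*_{\gamma'}(dv')\,(g(z)-g(z'))^2\,d\gamma\,d\gamma'.$$
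This equals the marginal Dirichlet form of $\gamma\mapsto Q^*_\gamma(g)$, plus $\int a_0\operatorname{Var}_{Q^*_\gamma}(g)\,d\pi$. By (A1) and (1), it is at least $\lambda\operatorname{Var}(g)$.

For $r\ge0$ we have $v\wedge rv'\ge(1\wedge r)vv'/(v\vee v')$. Splitting the integral according to whether $v\vee v'\le w$ therefore gives
$$\lambda\operatorname{Var}(g)\le2w\langle g,(I-K)g\rangle+\mu(V>w).$$
As $K$ is a positive operator, $\langle g,(I-K)g\rangle\le\operatorname{Var}(g)-\operatorname{Var}(Kg)$. Rearrange and iterate. ∎

*Proof of Proposition 2.1.* Let $\psi(w)=F(1/w)$ for fixed trials and $\psi(w)=w^{1-N}F(1/w)$ for random trials. We first show that $\mu(V\ge w)\asymp\psi(w)$.

For fixed trials, $N^{-n}\le\hat L\le1$ under $\mu$. Hence
$$F(N^{-n}/w)\le\mu(V\ge w)\le F(1/w),\tag{5}$$
and (A3) applies.

For random trials, use the identity
$$\frac{N-1}{(m-1)\alpha}\binom{m-1}{N-1}\alpha^N(1-\alpha)^{m-N}=\binom{m-2}{N-2}\alpha^{N-1}(1-\alpha)^{m-N}.\tag{6}$$
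It shows that under $Q^*_\gamma$ the variables $M'_k=M_k-1$ are independent waiting times for $N-1$ hits. With probability $L^{N-1}$ they all equal $N-1$, and then $V=1/L$. Thus
$$\mu(V\ge w)\ge(2w)^{1-N}\{F(1/w)-F(1/(2w))\}\asymp\psi(w).$$

Conversely, $V\ge w$ requires both $L\le1/w$ and $\prod_kM'_k\le r$, where $r=(N-1)^n/(Lw)$. We have $Q^*_\gamma(M'_k=m)\le m^{N-2}\alpha_k^{N-1}$. Also, at most $r(1+\log r)^{n-1}$ positive integer $n$-tuples have product at most $r$. Therefore
$$Q^*_\gamma(V\ge w)\le Cw^{1-N}\{1+\log(1/(Lw))\}^{n-1}1_{\{L\le1/w\}}.$$
Integrating and applying Potter's bound for regularly varying functions gives, for large $w$,
$$\mu(V\ge w)\le Cw^{1-N}\sum_{j\ge0}(j+2)^{n-1}F(e^{-j}/w)\le C'\psi(w).$$

The lower bound on $d$ now follows from (4). For the upper bound, choose $C_0$ with $\psi(t)\le C_0\psi(2t)$ for large $t$. Apply Lemma A.1 with $w=\eta t$, where $e^{-\lambda/(2\eta)}\le1/(2C_0)$. For large $t$ this gives
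$$\frac{u_{2t}}{\psi(2t)}\le\frac12\,\frac{u_t}{\psi(t)}+C''.$$
So $u_t/\psi(t)$ is bounded along powers of two, and monotonicity of $d$ completes the proof. ∎

## Appendix B. Proofs for Section 3

*Proof of Proposition 3.1.* In Algorithm 1 we have $\sum_k1/z_k=1$. The random-trial estimator is the case $z_k=n$, with no pilot. Condition on the pilot, if there is one.

The waiting time $M$ for $N$ hits of probability $\alpha$ satisfies
$$\mathbb E\frac1{(M-1)\cdots(M-j)}=\frac{\alpha^j}{(N-1)\cdots(N-j)},\qquad1\le j<N,$$
by repeated use of (6). The case $j=1$ proves unbiasedness. The case $j=p+1$ gives
$$\mathbb E_\gamma V^{p+1}\le\prod_k\prod_{i=1}^p\frac{N_k-1}{N_k-1-i}\le\exp\Big(\sum_k\frac{p(p+1)}{2pz_k}\Big)\le e^p.\tag{7}$$
Hence $\mu(V>e^2)\le e^{-p}$. Since $u_0\le1/4$, Lemma A.1 yields
$$d(2t)\le\tfrac12e^{-\lambda t/(2e^2)}+2e^{-p}/\lambda,$$
and so $t(\delta)\le32D/\lambda$.

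For random trials, $\mathsf C=NA$. For Algorithm 1, Jensen's inequality gives $\mathbb E\sqrt{G_j}\le\alpha_j^{-1/2}$. The bound $\mathbb P(G_k\le x)\le\alpha_kx$ gives $\mathbb EG_k^{-1/2}\le2\sqrt{\alpha_k}$. Consequently
$$\mathbb E_\gamma\tau\le\sum_k\frac{p+3+p\,\mathbb Ez_k}{\alpha_k}\le(2p+3)\sum_k\frac1{\alpha_k}+2p\sum_{j\ne k}\frac1{\sqrt{\alpha_j\alpha_k}}\le(2p+3)S^2.\qquad∎$$

Inequality (4) detects weights of size $t$. The sharp lower bound must detect weights of size $t/D$. The chain usually leaves such states before time $t$, so we have to rule out cancellation by the paths that leave.

**Lemma B.1.** *Assume (A1) and $d(t)\le\delta\le1/16$. For every real $p\ge2$ there is a set $B\subseteq\Gamma$ with $\pi(B)\le e^{-p}/\lambda$ such that*
$$\mu\big(\gamma\notin B,\ V\ge30p\,\rho(\gamma)\,t/D\big)\le8\delta^{7/8}.$$

*Proof.* Take $U\subseteq\Gamma$ with $\pi(U)=2^{-t-1}$, and start from $(1+1_U-\pi(U))\mu$. Laziness gives
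$$d(t)\ge2^{-t}\pi(U)-\pi(U)^2=4^{-t-1}.$$
Hence $t\ge1$ and $\eta:=D/(4t)<1$.

By (3), $\|f_t\|_2\le\delta^{1/4}=e^{-\eta t}$. Hölder's inequality for the spectral measure of $f$ then gives $\|f_j\|_2\le e^{-\eta j}$ for $0\le j\le t$. Since $|f_j|\le1$, it follows that $\|f_j\|_p\le e^{-2\eta j/p}$. Define
$$G(\gamma)=\sum_{j=0}^{t-1}e^{\eta(j+1)/p}\,R|f_j|(\gamma).$$
By the inequalities of Minkowski and Jensen, and because $\eta/p\le1/2$,
$$\|G\|_{L^p(\pi q)}\le\frac{e^{\eta/p}}{1-e^{-\eta/p}}\le\frac{ep}{\eta}.$$
Put $B=\{G>e^2p/\eta\}$. Markov's inequality and (1) give $\pi(B)\le e^{-p}/\lambda$.

Let $z$ belong to the event in the statement. Since $30\ge4e^2$, we have $a(z)\le\rho(\gamma)/v\le\eta/(e^2p)$. So $\kappa=1-a(z)/2$ is at least $e^{-\eta/p}$. Iterating $f_{j+1}(z)=\kappa f_j(z)+Pf_j(z)/2$ and using (2),
$$|f_t(z)|\ge\kappa^t\Big(1-\frac{\rho(\gamma)}{2v}G(\gamma)\Big)\ge\tfrac12e^{-\eta t/p}\ge\tfrac12\delta^{1/8}.$$
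The claim follows from $\|f_t\|_1\le4\delta$. ∎

Now fix measurable weights $b_k(\gamma)>0$ that sum to one, and a set $\Gamma_0$ with $\pi(\Gamma_0)\ge1/2$. For integers $s\ge0$, consider the simulator with hit probabilities $\alpha_k^s=\alpha_ke^{-sb_k}$. Its likelihood is $e^{-s}L$, so $\pi$, $\rho$ and $\lambda$ do not depend on $s$. Write $Q^s_\gamma$, $\mathbb E^s_\gamma$ and $\mu^s$ for the associated objects, and $t_s$ for its mixing time $t(\delta)$. If a run makes $\tau_k$ calls with index $k$, put
$$T=\sum_k\tau_k\alpha_kb_k^2,\qquad I_s=\int_{\Gamma_0}\mathbb E^s_\gamma T\ \pi(d\gamma).$$
Every estimator makes calls with positive probability, so $I_s>0$.

**Lemma B.2.** *Assume (A1) and (A4). There are $c,\delta_0>0$, depending only on $\lambda$, such that for $\delta\le\delta_0$,*
$$I_0t_0\ge cD\qquad\text{and}\qquad\max_{0\le s\le6\log D}I_st_s\ge cD^2.$$

*Proof.* In each claim we may suppose that the quantities involved are finite. Constants depend only on $\lambda$, and $\delta$ is taken sufficiently small. Put $p_\sigma=\sigma+4+\log(1/\lambda)$. Since $\pi(\rho)=1$, we have $\pi(\rho>16)\le1/16$.

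*Step 1: the cost cannot fall quickly with $s$.* Let $h=480p_0t_0/D$. Lemma B.1 gives
$$\mu^0(V\ge h)\le\tfrac1{16}+e^{-4}+8\delta^{7/8}\le\tfrac18.$$
So $Q^*_\gamma(V<h)\ge1/2$ on a subset of $\Gamma_0$ of posterior mass at least $1/4$. For $\gamma$ in this subset, the statistic $\phi=1\wedge\{\hat L/(hL)\}$ satisfies
$$\mathbb E^0_\gamma\phi\ge1/(2h),\qquad\mathbb E^s_\gamma\phi\le e^{-s}/h.$$
For $s\ge1$ it follows that
$$\int\Big(\sqrt{dQ^0_\gamma}-\sqrt{dQ^s_\gamma}\Big)^2\ge\Big(\sqrt{\mathbb E^0_\gamma\phi}-\sqrt{\mathbb E^s_\gamma\phi}\Big)^2\ge\frac1{100h}.$$

The left side is at most the Kullback–Leibler divergence in either direction. By Wald's identity, the divergence between records is the sum over $k$ of the expected number of calls times the divergence of one call (see e.g. [7]). The divergence between Bernoulli laws with means $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$. With (A4) this gives
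$$\mathrm{KL}(Q^s_\gamma\|Q^0_\gamma)\le2s^2\,\mathbb E^s_\gamma T,\qquad\mathrm{KL}(Q^0_\gamma\|Q^1_\gamma)\le2e\,\mathbb E^0_\gamma T.$$
Integrating over $\gamma$ proves the first claim of the lemma, and also
$$I_s\ge\frac{c_1D}{s^2t_0},\qquad s\ge1.\tag{8}$$

*Step 2: a change of measure.* Fix $s$, and now let $V=\hat L/(e^{-s}L)$. If $\Lambda_\sigma=dQ_\gamma^{s+\sigma}/dQ^s_\gamma$, then
$$d\mu^{s+\sigma}=e^\sigma\Lambda_\sigma\,d\mu^s.\tag{9}$$
Let $Z$ be the sum, over all calls in the run, of $b_k(1_{\rm hit}-\alpha^s_k)/(1-\alpha^s_k)$. This is a stopped martingale under $Q^s_\gamma$, and $\mathbb E^s_\gamma Z^2\le2\mathbb E^s_\gamma T$.

Consider one call, and write $x=\sigma b_k$ and $o=\alpha_k^s/(1-\alpha_k^s)$, so that $o\le1\wedge2\alpha_k$. A hit contributes $-x$ to $\log\Lambda_\sigma$. A miss contributes
$$\log\{1+o(1-e^{-x})\}\ge ox-ox^2.$$
Summing over calls,
$$\log\Lambda_\sigma\ge-\sigma Z-2\sigma^2T\ge-1-2\sigma^2(Z^2+T).$$

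The $\mu^s$-mean of $1_{\Gamma_0}(Z^2+T)/V$ is at most $3I_s$. Hence the event
$$E=\{\gamma\in\Gamma_0,\ \rho(\gamma)\le16,\ Z^2+T\le48I_sV\}$$
has $\mu^s(E)\ge3/8$. On $E$, for all $\sigma\ge0$,
$$\log\Lambda_\sigma\ge-1-96\sigma^2I_sV.\tag{10}$$

*Step 3: a cheap estimator forces the mixing time to grow.* Let $m=\lfloor3\log D\rfloor$. Suppose that $I_st_s\le\eta D^2$ for all $s\le2m$, where $\eta\le1$ is a small constant chosen below. We claim that
$$\text{for each }s\le m\text{ there is }\sigma\in\{1,\dots,m\}\text{ with }t_{s+\sigma}>e^{\sigma/2}t_s.\tag{11}$$

Suppose that this fails at $s$. For $0\le\sigma\le m$, apply Lemma B.1 to the simulator $s+\sigma$ with $p=p_\sigma$. The exceptional sets have total posterior mass at most $\sum_\sigma e^{-4-\sigma}<1/8$. Removing them from $E$ leaves an event $E'$ with $\mu^s(E')\ge1/4$.

Define the decreasing thresholds
$$w_\sigma=480p_\sigma e^{-\sigma/2}t_s/D.$$
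The weight under the simulator $s+\sigma$ is $e^\sigma V$, and $t_{s+\sigma}\le e^{\sigma/2}t_s$. Lemma B.1 therefore gives
$$\mu^{s+\sigma}(E'\cap\{V\ge w_\sigma\})\le8\delta^{7/8}.\tag{12}$$

Partition $E'$ into the part $E_0$ where $V\ge w_0$, the parts $E_\sigma$ where $w_\sigma\le V<w_{\sigma-1}$ for $1\le\sigma\le m$, and the part $E_*$ where $V<w_m$. On $E_\sigma$ with $\sigma\ge1$,
$$96\sigma^2I_sV\le C\sigma^2p_{\sigma-1}e^{-\sigma/2}\eta D\le D/2,$$
provided $\eta$ is small enough. So (9), (10) and (12) give
$$\mu^s(E_\sigma)\le8e^{1-\sigma}\delta^{3/8},$$
which also holds for $\sigma=0$ directly from (12).

On $E_*$ we have $96m^2I_sV\le Cm^2p_me^{-m/2}D\le1$ for large $D$. Using (9) and (10) with $\sigma=m$, together with $\mu^{s+m}(E_*)\le1$, gives $\mu^s(E_*)\le e^{2-m}$. For small $\delta$ these bounds sum to less than $1/4$. This contradiction proves (11).

*Step 4: conclusion.* Apply (11) repeatedly, starting from zero. We reach some $s\in(m,2m]$ with $t_s\ge e^{s/2}t_0$. By (8),
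$$I_st_s\ge\frac{c_1De^{s/2}}{s^2}\ge\frac{c_1D^{5/2}}{36\log^2D}.$$
For small $\delta$ this exceeds $\eta D^2$, contrary to the supposition in Step 3. ∎

*Proof of Proposition 3.2.* Take $b_k=1/n$ and $\Gamma_0=\Gamma$. Then $\alpha_k^s=u\alpha_k$ with $u=e^{-s/n}$, and $u\ge e^{-6}$ for $s\le6\log D$. By (A4), $T\le\tau/(2n^2)$. By (1), $I_st_s\le\mathsf W_u(\delta)/(2\lambda n^2)$. Lemma B.2 gives the lower bound. The upper bound is Proposition 3.1, since $A\le e^6n/\underline\alpha$ for every simulator in the family. ∎

*Proof of Proposition 3.3.* For (a) and (c), take $b_k=\alpha_k^{-1/2}/S$ and $\Gamma_0=\{S\ge S_*\}$. Then $T=\tau/S^2$, so $I_st_s\le\mathsf W^s(\delta)/(\lambda S_*^2)$. For (b), take $b_k=1/n$ and $\Gamma_0=\Gamma$. Then $I_0=N/n$ and $\mathsf C=NA$, so $\mathsf W(\delta)=nA\,I_0t_0$. In each case apply Lemma B.2. ∎

*Proof of Proposition 3.4.* Constants may now depend on the model. Since the prior is proper, $A\le n\bar\rho\,\pi(1/L)<\infty$, and Proposition 3.1 gives the upper bound. For fixed trials, (4), (5) and (A3) give $N^nt(\delta)\ge c\,\delta^{-1/(\beta+1)}$. The claim for that kernel follows because $\mathsf W(\delta)=nNt(\delta)$.

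For the lower bound, take a blind estimator with finite work. Write $t=t(\delta)$ and $y=\mathsf Ct/D$. We must show that $y\ge cD$.

Runs with no calls behave identically under all simulators, so unbiasedness forces them to return zero. Thus $\tau\ge1$ under $\mu$. Choose $l>0$ with $\pi(L<l)\le1/8$. By (1), the $\mu$-mean of $\tau/V$ is at most $\mathsf C/\lambda$. For small $\delta$, Markov's inequality and Lemma B.1 show that the event
$$L\ge l,\qquad1\le\tau\le8\mathsf CV/\lambda,\qquad V<30p_0\bar\rho t/D$$
has $\mu$-probability at least $1/2$. Hence there are a point $\gamma_0$ and a constant $c_1$ such that
$$\mathbb E_{\gamma_0}[\hat L;E]\ge l/2,\qquad E=\{1\le\tau\le c_1\min(\mathsf C\hat L,y)\}.$$
By (A4), each hit or miss at $\gamma$ has probability at least $L(\gamma)$. As the estimator is blind,
$$dQ_\gamma/dQ_{\gamma_0}\ge L(\gamma)^\tau.\tag{13}$$

Let $U_j=\{e^{-j-1}<L\le e^{-j}\}$. By (A3), there is $j_0\ge2$ such that $\pi(U_j)\ge2e^{-(\beta+1)j}$ for $j\ge j_0$. Let $B_j$ be the set given by Lemma B.1 with $p=(\beta+1)j+\log(1/\lambda)$. Then $\pi(U_j\setminus B_j)\ge e^{-(\beta+1)j}$.

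For $\gamma\in U_j$ and a record in $E$, we have $V\ge e^j\tau/(c_1\mathsf C)$. This reaches the threshold of Lemma B.1 whenever $e^j\tau\ge c_2jy$, for a suitable constant $c_2$. Let $E_j$ be the part of $E$ on which $j$ is the least integer $j\ge j_0$ with this property.

On $E_j$ we have $j\tau\le c_3y$. Indeed, $\tau\le c_1y$ if $j=j_0$, and otherwise minimality gives $\tau<c_2(j-1)e^{1-j}y$. Lemma B.1 and (13) now give
$$8\delta^{7/8}\ge\int_{U_j\setminus B_j}\frac{\mathbb E_\gamma[\hat L;E_j]}{L(\gamma)}\,\pi(d\gamma)\ge e^j\,\mathbb E_{\gamma_0}\big[\hat Le^{-(\beta+1)j-(j+1)\tau};E_j\big]\ge e^{j-(\beta+3)c_3y}\,\mathbb E_{\gamma_0}[\hat L;E_j].$$
Multiply by $e^{-j}$ and sum over $j$. The result is $l/2\le8\delta^{7/8}e^{(\beta+3)c_3y}$, so $y\ge cD$ for small $\delta$. ∎

*Proof of Remark 3.1.* Before each proposal, redraw the stored estimate from $Q^*_\gamma$. By (6), this is done by running Algorithm 1 with $N_k-1$ hits in step 3 and with denominators $M_k$ in step 4. The parameter alone is then a reversible Markov chain.

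Before laziness, its flow between $\gamma$ and $\gamma'$ is at least $J(\gamma,\gamma')\,\mathbb E(V\wedge V')$, where $V$ and $V'$ are independent under $Q_\gamma$ and $Q_{\gamma'}$. By Cauchy–Schwarz and (7) with $p=1$,
$$1=(\mathbb EVV')^2\le\mathbb E(V\wedge V')\ \mathbb E[VV'(V\vee V')]\le2e\,\mathbb E(V\wedge V').$$
The lazy chain therefore has spectral gap at least $\lambda/(4e)$. By (1), its cost per proposal is at most $5\{\pi(S^2)+\pi q(S^2)\}\le10\,\pi q(S^2)/\lambda$. ∎
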